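# Approximating Euclidean-Cost Sinkhorn Coresets at Every Regularization in Bounded Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection problem behind Sinkhorn-based low-budget active learning: choose $B$ of $n$ points whose uniform distribution is closest to the dataset in Sinkhorn divergence. The existing guarantee is additive, and it deteriorates exponentially as the regularization $\varepsilon$ decreases. For the Euclidean ground cost, we give a randomized polynomial-time algorithm with approximation ratio $(\Delta\log n)^{O(1)}$, where $\Delta$ is a covering number of the data around the scale $\varepsilon$. On data of bounded doubling dimension, the ratio is polylogarithmic for every budget and every $\varepsilon$, in any ambient dimension and for any density. The proof compares the divergence with a convex flow cost, and then approximates the nearest integer vector for that cost. For the squared Euclidean ground cost, approximation within a factor $2^n$ is NP-hard, even on the line.

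## 1 Introduction

When labels are scarce, it is natural to spend them on a few points that resemble the whole unlabeled dataset. Hajal, Besançon and Malick (2026) measure resemblance by the Sinkhorn divergence (Genevay et al., 2018; Feydy et al., 2019) and report strong accuracy at very small budgets. They observe that the convex relaxation of their selection problem has value zero, and they attack it by a swap search. Their suboptimality bound is additive, with a constant exponential in the largest ground cost divided by $\varepsilon$. This leaves a basic question: can one efficiently find a selection comparable to the best one?

Related work on compression bounds the error in terms of the budget. Examples are kernel thinning (Dwivedi and Mackey, 2021), weighted Sinkhorn coresets at fixed $\varepsilon$ (Kokot and Luedtke, 2025), and sharp energy-distance rates for regular measures (Colasanto et al., 2026). On clustered data, the optimum can be far below such bounds. At $\varepsilon=0$ the problem is that of Mahmood et al. (2022), a case of capacitated $k$-median, for which tree embeddings give a logarithmic ratio (see Adamczyk et al., 2019).

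Two difficulties appear at positive $\varepsilon$. Debiasing subtracts terms that can be much larger than the optimum, so approximating the entropic cost is not enough. Moreover, the divergence charges an imbalance quadratically inside dense regions and linearly across gaps, and one dataset can mix both behaviors. Its second-order expansion (Lavenant et al., 2024; Kokot and Luedtke, 2025) captures only the first.

**Contributions.** To our knowledge, we give the first multiplicative guarantee for this problem that is uniform in the regularization.

- **Flow model.** For the Euclidean cost, we compare the divergence in both directions with a sum of local kernel energies and a convex flow cost. The loss is polynomial in $\log n$ and a local covering number $\Delta$ (Theorem 1).
- **Rounding of flows.** In any undirected network with Huber edge costs, we approximate the nearest integer vector within a polylogarithmic factor (Theorem 2).
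- **Algorithm and guarantee.** For the Euclidean cost, we select exactly $B$ points with ratio $(\Delta\log n)^{O(1)}$. In doubling dimension $k$, this is $(\log n)^{O(k+1)}$ for all $\varepsilon$ and $B$ (Theorem 3).
- **Obstructions.** Swap-local minima can have unbounded ratio, and the squared Euclidean cost admits no comparable algorithm unless NP-hard problems are tractable (Propositions 1 and 2).

## 2 Coreset selection from the Sinkhorn divergence

We state the problem in Sections 2.1 and 2.2, give two instructive families of instances in Section 2.3, and present the flow model in Section 2.4.

### 2.1 Preliminaries on optimal transport

For a ground cost $c$ and probability measures $\mu,\mu'$, let

$$S_\varepsilon(\mu,\mu')=\min_{\pi\in\Pi(\mu,\mu')}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\mu'),$$

$$D_\varepsilon(\mu,\mu')=S_\varepsilon(\mu,\mu')-\tfrac12S_\varepsilon(\mu,\mu)-\tfrac12S_\varepsilon(\mu',\mu').$$

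Here $\Pi$ is the set of couplings, and $\mathrm{KL}(P|R)=\sum(P\log(P/R)-P+R)$ for nonnegative arrays. Except in Proposition 2, the cost is $c(x,y)=|x-y|$, as in the experiments of Hajal et al.

For a zero-sum vector $\nu$ and a metric $\rho$, we write $W_\rho(\nu)$ for the optimal cost of transporting $\nu_+$ to $\nu_-$. We write $W$ when the metric is Euclidean. A *dipole* is a vector $\delta_x-\delta_y$.

### 2.2 The selection problem

Let $X\subset\mathbb R^d$ consist of $n$ distinct points, let $1\le B<n$, and let $\mu_S$ be the uniform distribution on $S$. The problem is

$$\min_{S\subset X,\ |S|=B}D_\varepsilon(\mu_S,\mu_X).\tag{1}$$

Put $L=C_0\log n$, where $C_0$ is a sufficiently large absolute constant. Let $\Delta$ be the least integer such that, for each $x\in X$, the data within distance $\varepsilon L$ of $x$ can be covered by $\Delta$ balls of radius $\varepsilon L^{-4}$.

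The data has doubling dimension at most $k$ if each of its balls is covered by $2^k$ balls of half the radius. In that case $\Delta\le(2L^5)^k$ for every $\varepsilon$. We write $a\lesssim b$ when $a\le(\Delta L)^Cb$ for an absolute constant $C$.

### 2.3 Two obstructions

Both of the following statements are proved in Appendix A.

**Proposition 1 (Swap-local minima).** For every sufficiently large $\varepsilon$ and every $r>0$, there are 16 points in $\mathbb R^3$ and a selection of 8 of them that no single swap improves, yet whose value exceeds $r$ times the optimum.

**Proposition 2 (Squared cost).** Fix $\varepsilon>0$ and take $c(x,y)=|x-y|^2$. It is NP-hard to approximate (1) within a factor $2^n$, even for rational points on the line, encoded in binary.

### 2.4 A flow model of the divergence

From now on, rescale the points so that $\varepsilon=1$. A *selection* is a vector $\alpha\in\{0,1\}^X$ of sum $B$. Set $\beta=(B/n)\mathbf 1$, and define $D(\alpha)=B\,D_1(\alpha/B,\beta/B)$ for every $\alpha\ge0$ of mass $B$. Let

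$$K(x,y)=e^{-|x-y|},\qquad \|\zeta\|^2=\zeta^\top K\zeta .$$

The Huber function is $H_c(t)=t^2/(2c)$ for $|t|\le c$ and $H_c(t)=|t|-c/2$ otherwise, with $H_0(t)=|t|$. A *Huber network* is a connected undirected graph with edge costs $\varphi_e=w_eH_{c_e}$, where $w_e>0$ and $c_e\ge0$. The divergence of a flow is its net outflow at each node. The *flow cost* of a zero-sum vector $\nu$ is

$$\Phi(\nu)=\min\Big\{\sum_e\varphi_e(f_e):\ \operatorname{div}f=\nu\Big\}.$$

**Groups.** Normalize the motion-invariant measure on hyperplanes so that those separating $x$ from $y$ have measure $|x-y|$. Let $\mathcal P_\lambda$ be the partition of $X$ cut out by a Poisson hyperplane process of intensity $\lambda$.

Fix a maximal 1-separated set $V\subset X$. Draw $\mathcal P_L$, conditioned on all its cells having diameter at most 1. Assign each cell to a point of $V$ within distance 1 of it. The *group* $G_v$ is the union of the cells assigned to $v$, so it lies within distance 2 of $v$.

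**Network.** Define

$$m_v=\max_{u\in V}\beta(G_u)e^{-2|u-v|},\qquad c_{uv}=\sqrt{m_um_v}\,e^{-|u-v|}\,\mathbf 1_{\{|u-v|\le L\}}.$$

Let $\Phi_0$ be the flow cost of the complete graph on $V$ with edge costs $|u-v|H_{c_{uv}}$. For a zero-sum vector $\nu$ on $X$, put $\bar\nu(v)=\nu(G_v)$ and $t_v(\nu)=\|\nu\mathbf 1_{G_v}\|$, and define

$$U(\nu)=\sum_{v\in V}H_{m_v}\big(t_v(\nu)\big)+\Phi_0(\bar\nu).$$

**Theorem 1 (Flow model).** For every outcome of the groups and every $\alpha\ge0$ of mass $B$, we have $D(\alpha)\lesssim U(\alpha-\beta)$. Conversely, every fixed selection $\alpha$ satisfies $\mathbb E\,U(\alpha-\beta)\lesssim D(\alpha)$.

The first term of $U$ measures the mismatch below the scale $\varepsilon$. The second is the cost of correcting the masses of the groups. The proof is in Appendices B and C.

## 3 Solution method for the Sinkhorn divergence coreset

### 3.1 The algorithm

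The main subroutine takes a Huber network with $N$ nodes and a vector $b$ with integer sum. It seeks an integer vector $a$ with the same sum and small $\Phi(a-b)$. Dasler and Mount (2019) study a related modular flow problem with linear costs on directed graphs, and obtain a ratio proportional to the modulus.

We use the following notation:

- $\rho(x,y)=\Phi(\delta_x-\delta_y)$, which is a metric by Lemma 2.
- $\Phi_{\mathcal L}(\nu)=\min_{y\in\mathcal L}\Phi(\nu+y)$ for a space $\mathcal L$ spanned by dipoles. This is the flow cost after the two ends of each dipole are identified.
- $\kappa=O(\log^3N)$ is the constant of Lemma 6, and $\theta=1/(512\kappa^4)$.

**Algorithm 1 (Contract and round).** Return $b$ if it is integral. Otherwise, start from any integer vector $a$ with the correct sum and repeat these steps.

1. Set $\mathcal L=\{0\}$. While some dipole $z\notin\mathcal L$ satisfies
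$$\Phi_{\mathcal L}(a-b)-\Phi_{\mathcal L+\mathbb Rz}(a-b)\ge\theta\,\Phi_{\mathcal L}(z),$$
add $z$ to $\mathcal L$.
2. Let $a'$ minimize $\Phi(a'-b)$ over $a+\mathcal L$.
3. Draw a rooted tree on the nodes whose metric dominates $\rho$ with expected stretch $O(\log N)$ (Fakcharoenphol et al., 2004; Gupta, 2001).
4. Round each subtree sum of $a'$ to an adjacent integer, independently and without bias. Replace $a$ by the resulting integer vector if its cost is lower.

To apply this to (1), we attach a tree to each $v\in V$. Draw fresh nested partitions $\mathcal P_{2^j}$ for $j=0,1,\dots$, until all cells are singletons. The level-$j$ nodes below $v$ are the nonempty intersections of $G_v$ with the cells of $\mathcal P_{2^j}$. Join each to its parent, or to $v$ if $j=0$, by an edge of cost

$$w_{v,j}H_1,\qquad w_{v,j}=\min(1,2^{-j}/m_v).$$

The leaves are the data points. Merge each chain of identical cells into one edge by adding the weights. Together with the graph on $V$, this gives the *data network*, which has $O(n)$ nodes.

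**Algorithm 2 (Coreset selection).**

1. Build the groups and the data network.
2. Run Algorithm 1 with $b=\beta$, extended by zero off the leaves, to obtain $a$.
3. Find a selection $\alpha_0$ minimizing $W_\rho(a-\alpha_0)$, by an integral minimum-cost flow.
4. Over fractional matchings $p$ from the selected points of $\alpha_0$ to the unselected points, minimize
$$U(\alpha_p-\beta)+\sum_{x,y}p_{xy}\rho(x,y),\qquad \alpha_p=\alpha_0+\sum_{x,y}p_{xy}(\delta_y-\delta_x).\tag{2}$$
5. Round $p$ to an integral matching as in Appendix E, and return the corresponding selection.

Unlike the direct relaxation of (1), program (2) charges in advance for the error of rounding.

### 3.2 Approximation guarantees

**Theorem 2 (Nearest integer vector).** Consider a Huber network with $N\ge2$ nodes and rational parameters, and a rational vector $b$ with integer sum. After polynomially many rounds, Algorithm 1 returns an integer vector $a$ with

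$$\mathbb E\,\Phi(a-b)\le O(\log^{29}N)\,\min_{a^*}\Phi(a^*-b).$$

The minimum is over integer vectors with the same sum as $b$.

**Theorem 3 (Approximation of the Sinkhorn coreset).** There is an absolute constant $C$ with the following property. For the Euclidean cost, any $n$ distinct points, any $1\le B<n$ and any $\varepsilon>0$, Algorithm 2 returns a set $S$ of $B$ points such that, with probability at least $1/2$,

$$D_\varepsilon(\mu_S,\mu_X)\le(C\Delta\log n)^C\min_{S'\subset X,\ |S'|=B}D_\varepsilon(\mu_{S'},\mu_X).$$

In doubling dimension $k$, the ratio is at most $(C'\log n)^{C'(k+1)}$ for an absolute constant $C'$.

The proofs are in Appendices D and E.

### 3.3 Runtime analysis

We work in the real-number model, with access to uniform and Gaussian samples. Define the *spread* as the ratio between the largest and smallest of $\varepsilon$ and the pairwise distances. The expected running time is polynomial in $n$, $d$ and the logarithm of the spread.

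**Sampling.** At most $n-1$ hyperplanes refine the current partition, and only these need to be generated. Propose a pair lying in one cell, at a rate equal to its distance, together with a random hyperplane separating it. Accept with probability $1/r$ if the hyperplane separates $r$ such pairs. This simulates the process exactly, with acceptance probability at least $n^{-2}$.

**Optimization.** Rounding the network parameters to powers of two changes $\Phi$ by a constant factor. Algorithm 1 then solves polynomially many rational convex quadratic programs. Program (2) is a second-order cone program. Additive accuracy $w_{\min}/n^2$ suffices, where $w_{\min}$ is the least edge weight, because every selection has flow cost at least $w_{\min}/(2n^2)$.

## 4 Limitations

For data that is high-dimensional around the scale $\varepsilon$, the number $\Delta$ can be polynomial in $n$. We do not obtain a polylogarithmic ratio in that case. The exponents are large and we report no experiments, so the result concerns what is computable and does not yet give a practical method. We also prove no matching hardness for the Euclidean cost. Finally, the guarantee is on the selection criterion and does not by itself bound classifier error.

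## 5 Conclusion

On data of bounded intrinsic dimension, the approximability of Sinkhorn coreset selection depends on the ground cost. The Euclidean cost admits a polylogarithmic ratio at every regularization, while the squared cost is hard already on the line. Removing the dependence on $\Delta$ is the main remaining question.

## References

- Adamczyk, M., Byrka, J., Marcinkowski, J., Meesum, S. M., and Włodarczyk, M. (2019). Constant-factor FPT approximation for capacitated k-median. *ESA*.
- Babai, L. (1986). On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*.
- Colasanto, F., Focardi, M., Fornasier, M., and Mattesini, F. (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.
- Dasler, P. and Mount, D. M. (2019). Modular circulation and applications to traffic management. *Algorithmica*.
- Dwivedi, R. and Mackey, L. (2021). Kernel thinning. *COLT*.
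- Englert, M. and Räcke, H. (2009). Oblivious routing for the $L_p$-norm. *FOCS*.
- Fakcharoenphol, J., Rao, S., and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*
- Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A., and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.
- Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.
- Genevay, A., Peyré, G., and Cuturi, M. (2018). Learning generative models with Sinkhorn divergences. *AISTATS*.
- Gupta, A. (2001). Steiner points in tree metrics don't (really) help. *SODA*.
- Hajal, R., Besançon, M., and Malick, J. (2026). Low-budget active learning through entropic optimal transport. arXiv:2610.01199.
- Kokot, A. and Luedtke, A. (2025). Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194.
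- Lavenant, H., Luckhardt, J., Mordant, G., Schmitzer, B., and Tamanini, L. (2024). The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.
- Lovász, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.*
- Mahmood, R., Fidler, S., and Law, M. T. (2022). Low-budget active learning via Wasserstein distance: an integer programming approach. *ICLR*.
- O'Reilly, E. and Tran, N. M. (2022). Stochastic geometry to generalize the Mondrian process. *SIAM J. Math. Data Sci.*
- Räcke, H. (2002). Minimizing congestion in general networks. *FOCS*.
- Ramdas, A., García Trillos, N., and Cuturi, M. (2017). On Wasserstein two-sample testing and related families of nonparametric tests. *Entropy*.

# Appendix

The appendix contains all proofs:

- Appendix A proves the two obstructions and two auxiliary lemmas.
- Appendix B localizes the kernel norm.
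- Appendices C, D and E prove Theorems 1, 2 and 3, respectively.

## A Auxiliary results

*Proof of Proposition 1.* Put two points at each vertex of $\{0,1\}^3$, and select those at the even vertices. Let $\nu(x)$ be the number selected at $x$, minus one. As $\varepsilon\to\infty$, the divergence converges to a positive multiple of $-\sum_{x,y}\nu(x)\nu(y)|x-y|$ (Ramdas et al., 2017).

For our selection, $-\sum_y\nu(y)|x-y|=\gamma\nu(x)$ with $\gamma=3-3\sqrt2+\sqrt3<1/2$. Every swap goes from an even vertex $x$ to an odd vertex $y$, and changes the double sum by $2|x-y|-4\gamma>0$. For large $\varepsilon$, the selection is therefore a strict local minimum of positive value. Taking one point per vertex gives zero. Separating the coincident points slightly proves the claim by continuity. ∎

*Proof of Proposition 2.* Suppose that $\mu,\mu'$ lie in a set of diameter $M$ and that their means differ by $g$. Then

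$$g^2\le D_\varepsilon(\mu,\mu')\le g^2+M^4/(8\varepsilon).$$

For the lower bound, centering both measures lowers the divergence by exactly $g^2$, and the divergence is nonnegative (Feydy et al., 2019). For the upper bound, use the product coupling in the cross term. In each self term, the Gibbs variational principle and Hoeffding's lemma give $S_\varepsilon(\mu,\mu)\ge\int c\,d(\mu\otimes\mu)-M^4/(8\varepsilon)$.

It is NP-complete to decide whether positive integers $a_1,\dots,a_n$ split into two parts of equal size and equal sum (Garey and Johnson, 1979). Take $B=n/2$ and the distinct points $h(a_i+ih)$, where $0<h\le1/(2n^2)$. If a split exists, the optimum is at most

$$h^4\big(n^2+(n+\max_ia_i)^4/(8\varepsilon)\big).$$

Every selection that is not a split has value at least $h^2/(4n^2)$. Some $h$ of polynomial bit length makes the ratio exceed $2^n$. ∎

The next lemma rearranges the variational form of the self-transport term from Feydy et al. (2019). For $\alpha\ge0$, let $\sigma_\alpha$ minimize $\frac12\|\sigma\|^2-\sum\alpha\log\sigma$ over $\sigma\ge0$. It satisfies $\sigma_\alpha\cdot K\sigma_\alpha=\alpha$ entrywise. Put

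$$\tau=\sigma_\beta,\qquad A=K\tau,\qquad R_\sigma(x,y)=\sigma(x)K(x,y)\tau(y).$$

**Lemma 1.** For $\alpha,\alpha'\ge0$ of mass $B$, we have $|D(\alpha)-D(\alpha')|\le2W(\alpha-\alpha')$ and

$$D(\alpha)=\min_{\pi\in\Pi(\alpha,\beta),\ \sigma\ge0}\Big\{\mathrm{KL}(\pi|R_\sigma)+\tfrac12\|\sigma-\tau\|^2\Big\}.\tag{3}$$

The minimum is attained at $\sigma=\sigma_\alpha$.

*Proof.* The entropic potentials are soft minima of 1-Lipschitz functions, so they are 1-Lipschitz. By duality, $S_1$ is 1-Lipschitz for $W$ in each argument, which proves the first claim.

The optimal self-coupling of $\alpha$ is $\sigma_\alpha(x)K(x,y)\sigma_\alpha(y)$. Hence

$$D(\alpha)=\min_\pi\sum\pi(c+\log\pi)-\sum\alpha\log\sigma_\alpha-\sum\beta\log\tau .$$

The objective in (3) expands to

$$\sum\pi(c+\log\pi)-\sum\alpha\log\sigma-\sum\beta\log\tau+\tfrac12(\|\sigma\|^2-B).$$

Minimize over $\sigma$ and use $\|\sigma_\alpha\|^2=B$. ∎

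The value $H_c(t)$ is within a factor 2 of $t^2/(c+|t|)$. The function $H_c$ is even and convex, hence superadditive on $[0,\infty)$, and $H_c(st)\le s^2H_c(t)$ for $s\ge1$.

**Lemma 2.** Let $F$ be $U$ or the flow cost of a Huber network. Then $F(\nu+\nu')\le2F(\nu)+2F(\nu')$. For a random scalar $s\in[-1,1]$ of mean zero,

$$\mathbb E\,F(\nu+sz)\le F(\nu)+2\,\mathbb E|s|\,F(z).\tag{4}$$

Moreover, $\rho$ is a metric.

*Proof.* The first claim follows from convexity and $F(2\nu)\le4F(\nu)$.

On a Euclidean space, the gradient of $H_c(|\cdot|)$ changes by at most $\min(|g|/c,2)$ over a step $g$. Its first-order Taylor remainder is therefore at most $2H_c(|g|)$. The same holds with subgradients when $c=0$. Apply this to each term of $F$, using the flow $f+sg$, where $f$ and $g$ are optimal for $\nu$ and $z$. The linear terms have mean zero, and $H_c(st)\le|s|H_c(t)$. This proves (4).

Finally, $\Phi(\nu)=\max_\psi\langle\psi,\nu\rangle-\sum_e\varphi_e^*(\nabla_e\psi)$. Take $\psi$ optimal for $\delta_x-\delta_{x'}$, and fix a node $y$. Use $\max(\psi,\psi(y))$ for $\delta_x-\delta_y$ and $\min(\psi,\psi(y))$ for $\delta_y-\delta_{x'}$. Their increments on each edge have the same sign and sum to $\nabla_e\psi$. Superadditivity of $\varphi_e^*$ gives $\rho(x,x')\le\rho(x,y)+\rho(y,x')$. ∎

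## B Localization of the kernel norm

Two points share a cell of $\mathcal P_\lambda$ with probability $e^{-\lambda|x-y|}$. This link between tessellations and Laplace kernels is classical; see O'Reilly and Tran (2022).

The Fourier transform of $e^{-\lambda|x|}$ is proportional to $\lambda(\lambda^2+|\omega|^2)^{-(d+1)/2}$. For $\lambda\ge1$, it is at most $\lambda$ times the transform at $\lambda=1$. Thus

$$\mathbb E\sum_{C\in\mathcal P_\lambda}\zeta(C)^2\le\lambda\|\zeta\|^2,\qquad \mathbb E\sum_{C\in\mathcal P_\lambda}\|\zeta\mathbf 1_C\|^2\le(\lambda+1)\|\zeta\|^2.\tag{5}$$

The first inequality is an equality at $\lambda=1$. With probability at least $1-n^2e^{-L}$, all cells have diameter at most $L/\lambda$. Conditioning on this event at most doubles nonnegative expectations.

Let $\operatorname{wd}(E)$ be the measure of the hyperplanes that split a set $E\subset X$. It equals $\sqrt{\pi/2}$ times the expected range of a standard Gaussian projection of $E$. The Gaussian maximal inequality gives $\operatorname{wd}(E)\le L\operatorname{diam}E$.

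**Lemma 3.** If $\zeta$ is supported on $E$ and $\lambda\ge1$, then

$$\mathbb E\Big(\sum_{C\in\mathcal P_\lambda}\|\zeta\mathbf 1_C\|\Big)^2\le e^{\lambda\operatorname{wd}(E)}(2\lambda+1)\|\zeta\|^2.$$

*Proof.* If $J$ hyperplanes split $E$, they create at most $2^J$ pieces. The square is then at most $2^J\sum_C\|\zeta\mathbf 1_C\|^2$. Weighting the law of these hyperplanes by $2^Je^{-\lambda\operatorname{wd}(E)}$ doubles their intensity. Now apply (5). ∎

For the analysis, let $\mathcal Q$ be an independent copy of $\mathcal P_{L^3}$, conditioned on all diameters being at most $L^{-2}$. Its cells have width at most $1/L$. Let $X_v$ be the data within distance 2 of $v$, and let $\mathcal Q_v$ be the set of cells meeting $X_v$.

The set $X_v$ is covered by $\Delta$ sets of width at most $2L^{-3}$. Before conditioning, each of them is cut into at most $e^2$ pieces on average. Together with (5), this gives

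$$\mathbb E|\mathcal Q_v|\lesssim1,\qquad \mathbb E\sum_{E\in\mathcal Q}\|\zeta\mathbf 1_E\|^2\lesssim\|\zeta\|^2.\tag{6}$$

**Lemma 4.** If $\zeta$ is supported on $X_u$ and $\zeta'$ on $X_v$, then

- (a) $|\zeta(X)|\lesssim\|\zeta\|$;
- (b) $|\zeta^\top K\zeta'|\lesssim e^{-|u-v|}\|\zeta\|\|\zeta'\|$;
- (c) $\|A\zeta\|\lesssim A(u)\|\zeta\|$ and $\|\zeta/A\|\lesssim\|\zeta\|/A(u)$.

*Proof.* By (6) and Cauchy–Schwarz, $\mathbb E\sum_{E\in\mathcal Q}\|\zeta\mathbf 1_E\|\lesssim\|\zeta\|$, and likewise for $\zeta'$. Also, $\log A$ is 1-Lipschitz. We may therefore assume that $\zeta,\zeta'$ are supported on sets $E,E'$ of width at most $1/L$. We use the process defining $\mathcal P_1$.

(a) With probability at least $e^{-1/L}$, no hyperplane splits $E$. Hence $\|\zeta\|^2\ge e^{-1/L}\zeta(X)^2$.

(b) We have $\zeta^\top K\zeta'=\mathbb E\sum_C\zeta(C)\zeta'(C)$. The sum vanishes if some hyperplane separates $E$ from $E'$ without splitting either. Such hyperplanes have measure at least $|u-v|-5$, and they are independent of those that split $E$ or $E'$. Apply Cauchy–Schwarz on the event that none occurs.

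(c) For $y\in X$, let $a_y$ be the probability that no hyperplane separates $y$ from all of $E$. Let $E_y$ consist of the points of $E$ not separated from $y$ by any hyperplane splitting $E$. Then $K(x,y)=a_y\,\mathbb P(x\in E_y)$ for $x\in E$.

The set $E_y$ is empty or is one of the pieces of $E$. It equals $E$ except with probability at most $1/L$. By Lemma 3 and Cauchy–Schwarz,

$$\|K(\cdot,y)\zeta-a_y\zeta\|\le a_y\sqrt{3e/L}\,\|\zeta\|\le\tfrac12a_y\|\zeta\|.$$

Put $a=\sum_y\tau(y)a_y$, which lies in $[A(x),2A(x)]$ for $x\in E$. Summing gives $\frac a2\|\zeta\|\le\|A\zeta\|\le\frac{3a}2\|\zeta\|$. Apply this to $\zeta$ and to $\zeta/A$. ∎

**Lemma 5.** For every fixed $\zeta$, we have $\|\zeta\|^2\lesssim\sum_vt_v(\zeta)^2$ and $\mathbb E\sum_vt_v(\zeta)^2\lesssim\|\zeta\|^2$.

*Proof.* At most $\Delta$ points of $V$ lie within distance $L$ of a data point. Hence $\sum_ue^{-|u-v|}\le\Delta+1$, and Lemma 4(b) gives the first claim.

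For the second, put $s_E=\sum_{C\in\mathcal P_L}\|\zeta\mathbf 1_{C\cap E}\|$. For every outcome of $\mathcal Q$, we have $t_v(\zeta)\le\sum_{E\in\mathcal Q_v}s_E$. Averaging over $\mathcal Q$ before squaring gives

$$t_v(\zeta)^2\le\mathbb E_{\mathcal Q}|\mathcal Q_v|\cdot\mathbb E_{\mathcal Q}\sum_{E\in\mathcal Q_v}s_E^2 .$$

Each $E$ belongs to $\mathcal Q_v$ for at most $\Delta$ values of $v$. Lemma 3 gives $\mathbb E_{\mathcal P_L}s_E^2\lesssim\|\zeta\mathbf 1_E\|^2$. Sum over $v$ and use (6). ∎

## C The flow model

### C.1 Local masses

Let $\bar v$ attain the maximum defining $m_v$. The triangle inequality gives

$$m_{\bar v}=\beta(G_{\bar v}),\qquad \sqrt{m_v}=\sqrt{m_{\bar v}}\,e^{-|v-\bar v|},\qquad \sqrt{m_u}\le e^{|u-v|}\sqrt{m_v}.\tag{7}$$

In particular, $c_{uv}\le m_v\le m_{\bar v}$. Since $e^{-4}/n\le m_v\le n$, we also have $|v-\bar v|\le L$. We claim that

$$\sqrt{m_v}\lesssim A(x)\lesssim\sqrt{m_v}\quad(x\in X_v),\qquad \tau(G_v)\lesssim\sqrt{m_v}.\tag{8}$$

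Indeed, $A(x)=\sum_yK(x,y)\beta(y)/A(y)$ and $A(y)\le A(x)/K(x,y)$. Hence

$$A(x)^2\ge\sum_yK(x,y)^2\beta(y)\ge e^{-8}m_v.$$

This also bounds $\tau(G_v)$, because $\tau=\beta/A$. It follows that $A(x)\lesssim\sum_ue^{-|u-v|}\sqrt{m_u}$. The terms with $|u-v|\le L$ contribute at most $\Delta\sqrt{m_v}$, and the others at most $n^{3/2}e^{-L}$. This proves (8).

### C.2 The divergence dominates the model

Fix a selection $\alpha$. Put $\nu=\alpha-\beta$, $\sigma=\sigma_\alpha$ and $\xi=\sigma-\tau$, and let $\pi$ be optimal in (3). Then $\|\xi\|^2\le2D(\alpha)$ and $\mathrm{KL}(\pi|R_\sigma)\le D(\alpha)$. By Lemma 5, it suffices to prove

$$U(\nu)\lesssim D(\alpha)+\sum_vt_v(\xi)^2.\tag{9}$$

**Local terms.** Define $b_v=\sum_{x\in G_v}\sigma(x)(K\xi)(x)^2/(K\sigma)(x)$ and $M=\operatorname{diag}(\sigma/K\sigma)$. The nonnegative matrix $KM$ fixes the positive vector $K\sigma$, so its spectral radius is 1. Therefore $KMK\preceq K$ and $\sum_vb_v\le\|\xi\|^2$.

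We have $\nu=A\xi+\sigma\cdot K\xi$. Apply Lemma 4(c) to the first summand. For the second, use $\|\cdot\|\le\|\cdot\|_1$ and Cauchy–Schwarz. This gives

$$t_v(\nu)\lesssim\sqrt{m_v}\,t_v(\xi)+\sqrt{\alpha(G_v)\,b_v}.$$

By Lemma 4(a), $\alpha(G_v)\lesssim m_v+t_v(\nu)$. Thus $H_{m_v}(t_v(\nu))\lesssim t_v(\xi)^2+b_v$, which bounds the first term of $U$.

**Short edges.** Put $P_{uv}=\pi(G_u\times G_v)$, $R_{uv}=R_\sigma(G_u\times G_v)$ and $R^0_{uv}=R_\tau(G_u\times G_v)$. Let $I_{uv}=\mathrm{KL}(P_{uv}|R_{uv})$. The log-sum inequality gives $\sum_{u,v}I_{uv}\le D(\alpha)$. The flow $f_{uv}=P_{uv}-P_{vu}$ has divergence $\bar\nu$.

Suppose that $|u-v|\le L$, and write $c=c_{uv}$ and $r=|R_{uv}-R^0_{uv}|$. By (7), (8) and Lemma 4(b),

$$R^0_{uv}=R^0_{vu}\lesssim c,\qquad r\lesssim e^{-|u-v|}\sqrt{m_v}\,t_u(\xi),\qquad r^2/c\lesssim t_u(\xi)^2.$$

We use the inequality $\mathrm{KL}(P|R)\ge(P-R)^2/(2\max(P,R))$.

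- If $r\le c$, then $R_{uv}\lesssim c$, so $H_c(P_{uv}-R_{uv})\lesssim I_{uv}$.
- If $r>c$, then $|P_{uv}-R_{uv}|\lesssim I_{uv}+R_{uv}\lesssim I_{uv}+r^2/c$.

In both cases, $H_c(P_{uv}-R^0_{uv})\lesssim I_{uv}+t_u(\xi)^2$. Since $R^0$ is symmetric,

$$|u-v|H_c(f_{uv})\lesssim I_{uv}+I_{vu}+t_u(\xi)^2+t_v(\xi)^2 .$$

Each node has at most $\Delta$ short edges, so their total cost is bounded by the right side of (9).

**Long edges.** Apply $sP\le\mathrm{KL}(P|R)+e^sR$ with $s=|u-v|/2$. Since $\sigma,\tau\le1$ entrywise,

$$\sum_{|u-v|>L}|u-v|P_{uv}\le2D(\alpha)+2e^4n^2e^{-L/2}\le2D(\alpha)+n^{-3}.$$

If $\bar\nu=0$, no flow is needed. Otherwise some $|\nu(G_v)|$ is at least $1/n$, so $n^{-3}\lesssim H_{m_v}(t_v(\nu))$. The additive error is thus absorbed by the local terms, and (9) follows.

### C.3 The model dominates the divergence

Let $\alpha\ge0$ have mass $B$, put $\nu=\alpha-\beta$, and let $f$ be optimal for $\Phi_0(\bar\nu)$. Let $\Lambda$ be a sufficiently large fixed power of $\Delta L$. In every bound below that displays $1/\Lambda$, the hidden factor does not depend on $\Lambda$.

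**Removing large imbalances.** Obtain $\nu^\circ$ from $\nu$ by setting it to zero on the groups with $t_v(\nu)>m_v/\Lambda$. Obtain $f^\circ$ from $f$ by setting it to zero on the edges with $|f_{uv}|>c_{uv}/\Lambda$. On what is removed, the Huber cost is at least $1/(2\Lambda)$ times the linear cost. On each removed group, we also have $\alpha(G_v)+\beta(G_v)\lesssim t_v(\nu)$. Hence

$$\|\nu-\nu^\circ\|_1+\sum_{u,v}|u-v|\,|f_{uv}-f^\circ_{uv}|\lesssim U(\nu).\tag{10}$$

Put $e_v=\operatorname{div}f^\circ(v)-\nu^\circ(G_v)$ and $s_v=t_v(\nu^\circ)+|e_v|$. Then $s_v\lesssim m_v/\Lambda$, and (10) gives $\sum_v|e_v|\lesssim U(\nu)$. Consequently,

$$Z:=\sum_v\frac{s_v^2}{m_v}+\sum_{|u-v|\le L}\frac{(f^\circ_{uv})^2}{c_{uv}}\lesssim U(\nu).$$

The vector $\beta+\nu^\circ$ is nonnegative, and its mass on $G_{\bar v}$ is at least $3m_{\bar v}/4$. Let $\omega_v$ be its restriction to $G_{\bar v}$, normalized to mass one. Define

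$$\nu_v=\nu^\circ\mathbf 1_{G_v}+e_v\omega_v,\qquad \alpha'=\beta+\sum_v\nu_v .$$

The mass of $\nu_v$ is $\operatorname{div}f^\circ(v)$, so $\alpha'$ has mass $B$. At most $\Delta$ nodes share the same $\bar v$. For large $\Lambda$, it follows that $\alpha'\ge0$ and $\alpha'\ge\frac12m_{\bar v}\omega_v$.

To transport $\alpha-\alpha'$, first move $(\nu-\nu^\circ)\mathbf 1_{G_v}$ and $e_v\omega_v$ to $v$, over distance at most $L+2$. What remains is $\operatorname{div}(f-f^\circ)$. Thus $W(\alpha-\alpha')\lesssim U(\nu)$. By Lemma 1, it remains to show $D(\alpha')\lesssim Z$.

**Constructing a coupling.** Take $\sigma=\alpha'/A$ in (3). Lemmas 4(c) and 5, together with (8), give $\|\sigma-\tau\|^2\lesssim Z$.

Write $R=R_\sigma$ and $T\zeta=\tau\cdot K(\zeta/A)$. The map $T$ preserves total mass. The row sums of $R$ are $\alpha'$, and its column sums are $\beta+\sum_vT\nu_v$. We now correct the columns.

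Let $\beta_v$ be the normalized restriction of $\beta$ to $G_{\bar v}$. Set

$$\gamma_v=\operatorname{div}f^\circ(v)\,\beta_v-T\nu_v+\tfrac12\sum_uf^\circ_{vu}(\beta_u-\beta_v),\qquad \eta=\sum_v\omega_v\otimes\gamma_v .$$

Each $\gamma_v$ has mass zero, and $\sum_v\gamma_v=-\sum_vT\nu_v$. Thus $R+\eta$ has marginals $\alpha'$ and $\beta$.

Put $q_v=\tau\cdot K(v,\cdot)/\sqrt{m_v}$, whose mass is $\lesssim1$, and put $r_v=m_{\bar v}q_{\bar v}$. From (7) and (8),

$$R\gtrsim\omega_v\otimes r_v,\qquad r_v\gtrsim m_v(q_v+q_{\bar v}+\beta_v),\qquad r_v\gtrsim c_{uv}(\beta_u+\beta_v).$$

The last bound uses $\sqrt{m_{\bar u}m_{\bar v}}\,e^{-|\bar u-\bar v|}\ge c_{uv}$. Lemma 4 gives the entrywise estimate

$$|\gamma_v|\lesssim s_v(q_v+q_{\bar v}+\beta_v)+\sum_u|f^\circ_{uv}|(\beta_u+\beta_v).$$

The sum has at most $\Delta$ nonzero terms. Therefore

$$\frac{|\gamma_v|}{r_v}\lesssim\frac1\Lambda,\qquad \sum_y\frac{\gamma_v(y)^2}{r_v(y)}\lesssim\frac{s_v^2}{m_v}+\sum_{u:\,|u-v|\le L}\frac{(f^\circ_{uv})^2}{c_{uv}}.$$

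At most $\Delta$ indices $v$ contribute to any row of $\eta$. For large $\Lambda$, we obtain $|\eta|\le R$, so $R+\eta$ is a coupling. Moreover,

$$\mathrm{KL}(R+\eta\,|\,R)\le\sum\eta^2/R\lesssim Z.$$

Formula (3) gives $D(\alpha')\lesssim Z$, which completes the proof of Theorem 1. ∎

## D Analysis of the contraction algorithm

We use the following theorem of Räcke (2002). For every connected undirected capacitated graph with $N$ nodes, there is a capacitated tree whose leaves are those nodes, with two properties:

- Every multicommodity demand routable in the graph is routable in the tree.
- Every demand routable in the tree is routable in the graph after its capacities are multiplied by $\kappa=O(\log^3N)$.

Englert and Räcke (2009) used tree-based routing for nonlinear costs. Here the tree is needed only in the analysis.

**Lemma 6 (Splitting into dipoles).** Let $h$ be a flow with integer divergence $z$. Then $z$ is a sum of dipoles $z_i$, which have flows $g_i$ satisfying $\sum_i|g_i(e)|\le\kappa|h(e)|$ on every edge. Consequently, every integer zero-sum vector satisfies $W_\rho(z)\le\kappa^2\Phi(z)$.

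*Proof.* Apply Räcke's theorem to each component of the graph with capacities $|h|$. The unique tree flow with divergence $z$ is feasible and integral. Decompose it into unit paths between leaves, without cancellation. These paths form a feasible multicommodity flow in the tree, and routing it in the graph gives the $g_i$.

By superadditivity, the total cost of the $g_i$ is at most $\sum_e\varphi_e(\kappa h_e)\le\kappa^2\sum_e\varphi_e(h_e)$. Taking $h$ optimal proves the last claim. ∎

Let $a^*$ be an optimal integer vector and write $\mathrm{OPT}=\Phi(a^*-b)$. We analyze one round of Algorithm 1, starting from $a$.

**Lemma 7 (Contraction reaches a small cost).** We have $\Phi(a'-b)\le36\kappa\,\mathrm{OPT}$.

*Proof.* Work in the contracted network at the end of step 1. Let $f$ and $f^*$ be optimal flows for $a-b$ and $a^*-b$. Their costs are $F=\Phi(a'-b)$ and $F^*\le\mathrm{OPT}$. Suppose that $F>36\kappa F^*$.

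The flow $h=f^*-f$ has integer divergence. Take $z_i$ and $g_i$ from Lemma 6, so that

$$\sum_i\Phi_{\mathcal L}(z_i)\le2\kappa^2(F+F^*)\le4\kappa^2F.\tag{11}$$

By optimality of $f$, there are subgradients $s_e\in\partial\varphi_e(f_e)$ such that $s$ is orthogonal to all circulations. Hence $\sum_i\langle s,g_i\rangle=\langle s,h\rangle\le F^*-F$.

Write $Q_e(g)=\varphi_e(f_e+g)-\varphi_e(f_e)-s_eg$. For $\gamma\le1/4$ and $|g|\le\gamma(|f_e|+|f_e^*|)$, we claim that

$$Q_e(g)\le8\gamma^2\varphi_e(f_e)+4\gamma\varphi_e(f^*_e).\tag{12}$$

There are three cases.

- If $|f^*_e|\ge|f_e|$, use $Q_e(g)\le2\varphi_e(g)$, from the proof of Lemma 2.
- If $|f^*_e|<|f_e|$ and $|f_e|\ge2c_e$, then $|g|\le|f_e|/2$. The step stays in the linear range, so $Q_e(g)=0$.
- If $|f^*_e|<|f_e|<2c_e$, then $Q_e(g)\le w_eg^2/(2c_e)$ and $\varphi_e(f_e)\ge w_ef_e^2/(4c_e)$.

Set $t=1/(32\kappa^2)$ and $\gamma=t\kappa$. The function $Q_e$ is superadditive on each side of zero. Collecting the positive and negative steps separately, (12) gives

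$$\sum_{i,e}Q_e(tg_i(e))\le16\gamma^2F+8\gamma F^*=tF/2+8t\kappa F^*.$$

After $z_i$ is added to $\mathcal L$, the flow $f+tg_i$ is feasible. The gains from the individual contractions therefore sum to at least

$$t\big(F/2-(1+8\kappa)F^*\big)\ge tF/4.$$

By (11), some $z_i$ gains at least $\theta\,\Phi_{\mathcal L}(z_i)$. This contradicts the termination of step 1. ∎

The vector $a'$ is fractional. The next lemma shows that it is nevertheless close to $a^*$ in transport distance. Its rounding step is an unbiased version of the nearest-plane method of Babai (1986).

**Lemma 8.** For every integer $q\ge1$,

$$W_\rho(a'-a^*)\le O(\kappa^6/q)\,\Phi(a-b)+O(\kappa^3q)\,\mathrm{OPT}.$$

*Proof.* Let $z_1,\dots,z_r$ be the dipoles added in step 1, and let $\mathcal L_i$ be the span of the first $i$. Choose $\tilde z_i\in z_i+\mathcal L_{i-1}$ with $\Phi(\tilde z_i)=\Phi_{\mathcal L_{i-1}}(z_i)$. Summing the inequalities of step 1 gives

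$$\Gamma:=\sum_i\Phi(\tilde z_i)\le\Phi(a-b)/\theta .$$

Put $y=a'-a$ and expand $qy$ in the basis $(z_i)$. For $i=r,\dots,1$, make the $i$-th coefficient an integer by adding $s_i\tilde z_i$, where $|s_i|\le1$ and $s_i$ has conditional mean zero. This preserves the coefficients already rounded. By (4), some outcome $qy_q$ is an integer vector with $\Phi(q(y_q-y))\le2\Gamma$.

Lemmas 2 and 7 give $\Phi(a'-a^*)\le74\kappa\,\mathrm{OPT}$. Applying Lemma 6 to the integer vector $q(a+y_q-a^*)$ yields

$$W_\rho(a+y_q-a^*)\le\kappa^2\big(4\Gamma/q+148\,q\kappa\,\mathrm{OPT}\big).$$

Similarly, $2q(y_{2q}-y_q)$ is an integer vector of cost at most $20\Gamma$. Thus $W_\rho(y_{2q}-y_q)\le10\kappa^2\Gamma/q$. Since $y_{2^jq}\to y$, summing over $j$ gives $W_\rho(y-y_q)\le20\kappa^2\Gamma/q$. The triangle inequality completes the proof. ∎

*Proof of Theorem 2.* For an edge $e$ of the random tree, let $z_e$ be its dipole and $T_e$ the subtree below it. Step 4 produces $a''=a'+\sum_es_ez_e$, with independent centered coefficients $s_e$. All subtree sums of $a''$ are integers, so $a''$ is integral. Moreover,

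$$\mathbb E|s_e|\le2\operatorname{dist}(a'(T_e),\mathbb Z)\le2\,|(a'-a^*)(T_e)|.$$

The sum of $|(a'-a^*)(T_e)|$, weighted by the edge lengths, is the transport cost of $a'-a^*$ in the tree. Its expectation is $O(\log N)W_\rho(a'-a^*)$. By (4) and Lemmas 7 and 8, a sufficiently large $q=O(\kappa^6\log N)$ gives

$$\mathbb E\,\Phi(a''-b)\le\tfrac12\Phi(a-b)+O(\kappa^9\log^2N)\,\mathrm{OPT}.$$

The initial cost is at most $\mathrm{OPT}$ times the exponential of a polynomial in the input length. Iterating the last inequality proves the theorem. ∎

## E Analysis of the selection algorithm

Fix an optimal selection $\alpha^*$ and put $\nu^*=\alpha^*-\beta$. In this section, $\Phi$ and $\rho$ refer to the data network.

**Lemma 9.** For any outcome of the groups, with probability at least $0.9$ over the trees,

$$\Phi(\nu^*)\lesssim U(\nu^*)\qquad\text{and}\qquad U(\delta_x-\delta_y)\lesssim\rho(x,y)\quad\text{for all }x,y\in X.$$

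*Proof.* Both functionals contain the same term $\Phi_0$, so we compare only their local terms.

*Second claim.* Except with probability $n^2e^{-L}$, all cells of every $\mathcal P_{2^j}$ have diameter at most $2^{-j}L$. Suppose that $x,y\in G_v$ are first separated at level $j\ge1$. Then $\|\delta_x-\delta_y\|^2\le2|x-y|\le2^{2-j}L$. Their local term is $\lesssim w_{v,j}$, and the tree path between them has cost at least $w_{v,j}/2$.

If the points lie in different level-0 nodes, each group involved contributes $\lesssim w_{v,0}$. This is paid for by a level-0 edge in the same way.

*First claim.* Fix $v$, and write $t=t_v(\nu^*)$ and $m=m_v$. Let $Z_j$ be the sum of $H_1(\nu^*(C))$ over the level-$j$ nodes $C$ below $v$. By (5) and Lemma 4(a),

$$\mathbb EZ_j\le2^jt^2,\qquad Z_j\le\|\nu^*\mathbf 1_{G_v}\|_1\lesssim m+t,\qquad Z_j\le n.$$

Use the first bound if $t\le m$ and the second otherwise. In either case, $\mathbb E\,w_{v,j}Z_j\lesssim H_m(t)$. We divide the levels into three ranges.

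- For $2^jt^2\le e^{-L}$, note that a nonzero $Z_j$ is at least $1/(2n^2)$. All these terms vanish, in all groups, except with probability $4n^3e^{-L}$.
- For $2^jt^2\ge e^L$, the total cost is at most $2ne^{-L}t^2/m\lesssim H_m(t)$.
- Only $O(L)$ levels remain. Sum their expected costs over $v$ and apply Markov's inequality. ∎

*Proof of Theorem 3.* Combine Theorems 1 and 2, Lemma 9 and Markov's inequality. With probability at least $0.8$, the conclusions of Lemma 9 hold and

$$\Phi(a-\beta)\lesssim\Phi(\nu^*)\lesssim U(\nu^*)\lesssim D(\alpha^*).$$

Condition on this event. The choice of $\alpha_0$ and Lemma 6 give

$$W_\rho(\alpha^*-\alpha_0)\le2W_\rho(a-\alpha^*)\le2\kappa^2\Phi(a-\alpha^*)\lesssim D(\alpha^*).$$

An optimal matching from $\alpha_0$ to $\alpha^*$ is feasible in (2). The value of (2) is therefore $\lesssim D(\alpha^*)$.

It remains to round the solution $p$. We proceed one binary digit at a time, as in Lovász et al. (1986). First round its entries down to multiples of $2^{-J}$, where $J=\lceil2\log_2n\rceil$. The discarded weights sum to at most 1. By convexity and Lemma 9, the resulting change in $\alpha_p$ has $U$-cost $\lesssim\sum p_{xy}\rho(x,y)$. By Lemma 2, the objective in (2) remains $\lesssim D(\alpha^*)$.

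For $j=J,\dots,1$, consider the bipartite graph of entries for which $2^jp_{xy}$ is odd. Decompose it into closed trails and open trails, so that each odd-degree vertex ends exactly one open trail and no other vertex ends one. Along each trail, add and subtract $2^{-j}$ alternately, starting with an independent random sign.

Every modified entry was at least $2^{-j}$. Every endpoint of an open trail had total weight at most $1-2^{-j}$. Hence $p$ remains a fractional matching. Its entries become multiples of $2^{1-j}$, and their expectations are unchanged.

A closed trail leaves $\alpha_p$ unchanged. An open trail with endpoints $x,y$ adds $\pm2^{-j}(\delta_x-\delta_y)$. By Lemma 9 and the triangle inequality, $U(\delta_x-\delta_y)$ is $\lesssim$ the $\rho$-length of that trail. Inequality (4) then bounds the expected increase of $U$ during each digit by $\lesssim\sum p_{xy}\rho(x,y)$.

After all $J$ digits, $\alpha_p$ is a selection and $\mathbb E\,U(\alpha_p-\beta)\lesssim D(\alpha^*)$. Markov's inequality and Theorem 1 give $D(\alpha_p)\lesssim D(\alpha^*)$, with total probability at least $1/2$. The bound in doubling dimension $k$ follows from $\Delta\le(2L^5)^k$. ∎
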